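# The Optimized Cutting Plane Algorithm Is an Accelerated Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We sharpen the convergence theorem of Franc and Sonnenburg for OCAS, their solver for linear Support Vector Machines (SVMs), without changing the algorithm. Earlier bounds are the same for OCAS as for the plain cutting plane algorithm, and they ignore the parameter λ that places the cuts. Our bound holds for every training set and improves the best earlier worst-case constant by a factor of four. When few examples lie near a common hyperplane it becomes $\mathcal O\big((1+\lambda K+\min\{1/\lambda,K^{2/3}\})\log\frac1\varepsilon\big)$, where $K$ is a condition number of the data. The known linear rate of the plain algorithm has the factor $K$. Thus the line-search alone lowers this factor to $K^{2/3}$, and a suitable λ lowers it to $\sqrt K$. Over smooth convex risks we prove a matching lower bound for every λ and $K$.

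## 1. Introduction

Linear SVMs are often trained on millions of examples, so the number of passes over the data decides whether a solver is useful. Given examples $(x_i,y_i)\in\mathbb R^n\times\{-1,+1\}$ and $C>0$, the task is to minimize

$$F(w)=\tfrac12\|w\|^2+CR(w),\qquad R(w)=\frac1m\sum_{i=1}^m\max\{0,1-y_i\langle w,x_i\rangle\}.\tag{1}$$

Let $Q=\max_i\|x_i\|$. Franc and Sonnenburg (2008) introduced OCAS and proved that it certifies precision ε within $\max\{2C/\varepsilon,8C^3Q^2/\varepsilon^2\}$ iterations. Related results fall into two groups.

**Cutting Plane Solvers** The plain cutting plane algorithm (CPA) of Joachims (2006) needs $\mathcal O(C^2Q^2/\varepsilon)$ iterations. If $CR$ is replaced by a function with a $K$-Lipschitz gradient, it needs $\mathcal O(K\log\frac1\varepsilon)$ (Teo et al., 2010). Zhang et al. (2010) gave examples requiring $\Omega(1/\varepsilon)$. For OCAS, the best bound we know is $8C^2Q^2/\varepsilon$ plus a logarithmic term (Franc & Sonnenburg, 2009). It equals the bound for CPA and does not involve λ, although OCAS is much faster in experiments and its speed depends on λ.

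**Accelerated Solvers** Nesterov's smoothing solves (1) in $\mathcal O(CQ/\sqrt\varepsilon)$ iterations (Zhang et al., 2010). Accelerated rates on smooth problems are attained by bundle-level methods (Lan, 2015), optimal quadratic averaging (Drusvyatskiy et al., 2018) and proximal bundle methods (Lin & Zhang, 2026). Methods using arbitrary products with the data matrix can beat smoothing on related problems (Karmarkar et al., 2025). These are different algorithms, and their guarantees do not cover OCAS.

We show that OCAS is accelerated as it stands, and we determine by how much. Table 1 summarizes the result. To our knowledge both the dependence on λ and the exponent $2/3$ are new.

| | $\lambda\le K^{-2/3}$ | $K^{-2/3}\le\lambda\le K^{-1/2}$ | $K^{-1/2}\le\lambda\le1$ |
|---|---|---|---|
| Analysis of CPA | $\mathcal O(K)$ | $\mathcal O(K)$ | $\mathcal O(K)$ |
| Theorems 1 and 2 | $\Theta(K^{2/3})$ | $\Theta(1/\lambda)$ | $\Theta(\lambda K)$ |

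*Table 1. Worst-case number of iterations to halve the gap on smooth convex risks, for $K\ge1$.*

Section 2 recalls the algorithm. Section 3 proves the upper bound and draws consequences for SVM training. Section 4 and Appendix A prove the lower bound.

## 2. Optimized Cutting Plane Algorithm

The cutting plane at a point $w'$ is the affine function

$$\ell(w)=\frac Cm\sum_{i:\;y_i\langle w',x_i\rangle\le1}(1-y_i\langle w,x_i\rangle).$$

It satisfies $\ell\le CR$, with equality at $w'$. For a general convex risk $R\ge0$ one uses any affine function with these two properties. Given cuts $\ell_0,\dots,\ell_{t-1}$, the reduced objective is

$$F_t(w)=\tfrac12\|w\|^2+\max\{0,\ell_0(w),\dots,\ell_{t-1}(w)\}.$$

**Algorithm 1** (OCAS; Franc & Sonnenburg, 2008). Fix $\lambda\in(0,1]$ and $w_0^b=0$. For $t=0,1,\dots$:

1. Let $w_t$ minimize $F_t$.
2. If $t\ge1$, let $w_t^b$ minimize $F$ on the ray from $w_{t-1}^b$ through $w_t$.
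3. Let $\ell_t$ be the cutting plane at $w_t^c=(1-\lambda)w_t^b+\lambda w_t$.

For $\lambda=1$ the cuts are those of CPA. Put
$$U_t=F(w_t^b),\qquad D_t=F_t(w_t),\qquad\delta_t=U_t-D_t.$$
The $U_t$ are nonincreasing, the $D_t$ are nondecreasing, and $D_t\le\min F\le U_t$. Also $\delta_0=F(0)$, which equals $C$ for an SVM. The stopping condition is $\delta_t\le\varepsilon$, and $N$ denotes the first $t$ at which it holds.

We need three elementary facts. First, $F_s(w)\ge D_s+\frac12\|w-w_s\|^2$ and $F_s\le F_t\le F$ for $s\le t$. Hence

$$\|w_t-w_s\|^2\le2(D_t-D_s),\qquad\|w_t^b-w_t\|^2\le2\delta_t.\tag{2}$$

Second, let $H_t(w)=\frac12\|w\|^2+\ell_t(w)$, so that $H_t\le F_{t+1}\le F$. The point $w_t^c$ lies on the ray just searched, or equals $w_0^b$ if $t=0$. Therefore
$$U_t\le F(w_t^c)=H_t(w_t^c)\le(1-\lambda)U_t+\lambda H_t(w_t),$$
and we have

$$H_t(w_t)\ge U_t,\qquad H_t(w_{t+1})\le D_{t+1}.\tag{3}$$

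Third, optimality on the ray gives, for $t\ge1$, a subgradient $\gamma_t\in\partial F(w_t^b)$ with

$$\langle\gamma_t,w_{t-1}^b-w_t^b\rangle\ge0.\tag{4}$$

We take any $\gamma_0\in\partial F(0)$.

## 3. Convergence of OCAS

The hinge risk has kinks, but they are small unless many examples cross the margin together. To measure this we use the mixed smoothness condition familiar from Lan (2012). Call the problem *$(K,\eta)$-regular* if, for all $w,u$ and all subgradients $g$ of $CR$ at $w$,

$$CR(w+u)\le CR(w)+\langle g,u\rangle+\tfrac K2\|u\|^2+\eta\|u\|.\tag{5}$$

For an SVM, suppose that $\rho,p\ge0$ satisfy

$$\frac1m\#\{i:|1-y_i\langle w,x_i\rangle|\le h\}\le\rho h+p\qquad\text{for all }w\text{ and }h\ge0.\tag{6}$$

The linearization error of the $i$-th loss is at most $\max\{0,Q\|u\|-|1-y_i\langle w,x_i\rangle|\}$. The average of these bounds is the integral of the left side of (6) over $h\in[0,Q\|u\|]$. Thus (5) holds with

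$$K=C\rho Q^2,\qquad\eta=CpQ.\tag{7}$$

Every training set satisfies (6) with $\rho=0$ and $p=1$. Algorithm 1 does not use $K$ or $\eta$, so the theorem applies to all valid pairs at once. Define

$$\Phi(\lambda,K)=1+\lambda K+\min\{1/\lambda,\,K^{2/3}\}.$$

Throughout, $\mathcal O$ and $\Omega$ hide absolute constants only.

**Theorem 1** *For every training set, $0<\varepsilon\le C$ and $\lambda\in(0,1]$, Algorithm 1 has $N\le\max\{1,2C^2Q^2/\varepsilon\}$. Moreover, whenever the problem is $(K,\eta)$-regular,*

$$N=\mathcal O\Big(\Phi(\lambda,K)\log\frac{2C}\varepsilon+\frac{\eta^2}\varepsilon+\eta\sqrt{\frac K\varepsilon}\Big).\tag{8}$$

*The last term can be omitted if $\lambda\ge K^{-2/3}$. Bound (8) also holds for any $(K,\eta)$-regular convex risk $R\ge0$ and $0<\varepsilon\le F(0)$, with $F(0)$ in place of $C$ in the logarithm.*

**Proof** We first prove the bound that needs no regularity, and then estimate in two ways how long the gap takes to halve.

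*The worst-case bound.* This is the usual Frank–Wolfe argument, using the diameter of the set of subgradients. By optimality of $w_t$, some convex combination $\bar\ell$ of $0,\ell_0,\dots,\ell_{t-1}$ satisfies
$$\tfrac12\|w\|^2+\bar\ell(w)=D_t+\tfrac12\|w-w_t\|^2.$$
Both $\nabla\bar\ell=-w_t$ and $\nabla\ell_t$ have the form $-\frac Cm\sum_i\pi_iy_ix_i$ with $\pi\in[0,1]^m$. Hence $\|\nabla H_t(w_t)\|\le CQ$.

For $\theta\in[0,1]$, the function $\frac12\|w\|^2+(1-\theta)\bar\ell+\theta\ell_t$ lies below $F_{t+1}$. Minimizing it and using (3) gives
$$\delta_{t+1}\le(1-\theta)\delta_t+\tfrac12\theta^2C^2Q^2.$$
Take $\theta=1$ at $t=0$ and $\theta=2/(t+3)$ afterwards. Induction yields $\delta_t\le2C^2Q^2/(t+3)$ for $t\ge1$, which proves the first claim.

*Halving the gap.* Fix $s$ with $\delta=\delta_s>\varepsilon$, and let $T\ge1$ satisfy $\delta_{s+T}>\delta/2$. Put
$$\xi=\eta^2/\delta,\qquad r_t=\|w_{t+1}-w_t\|.$$
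Unmarked sums run over $s\le t<s+T$. For these $t$ we have $U_t-D_{t+1}\ge\delta_{t+1}>\delta/2$. Both $U$ and $D$ move by less than $\delta/2$ in total, so (2) gives

$$\sum(U_t-U_{t+1})\le\frac\delta2,\qquad\sum r_t^2\le\delta,\qquad\sum r_t\le\sqrt{T\delta}.\tag{9}$$

*First estimate: the position of the cut.* Here we use the similar-triangles argument for accelerated methods (Auslender & Teboulle, 2006), which Lan (2015) applied to bundles. The point $z=(1-\lambda)w_t^b+\lambda w_{t+1}$ lies on the next search ray, and $\|z-w_t^c\|=\lambda r_t$. By (5), convexity and (3),

$$U_{t+1}\le F(z)\le H_t(z)+\tfrac K2\lambda^2r_t^2+\eta\lambda r_t\le(1-\lambda)U_t+\lambda D_{t+1}+\tfrac K2\lambda^2r_t^2+\eta\lambda r_t.$$

Rearranging gives

$$\frac\delta2\le\frac{U_t-U_{t+1}}\lambda+\frac{K\lambda}2r_t^2+\eta r_t.\tag{10}$$

Summing and using (9), we get $T\le1/\lambda+K\lambda+2\sqrt{T\xi}$. Consequently

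$$T\le2/\lambda+2K\lambda+4\xi.\tag{11}$$

*Second estimate: the line-search.* For very small λ, (11) is weak. We use instead that the line-search makes the subgradients $\gamma_t$ change slowly.

Let $L=K+1$. Then $F$ satisfies (5) with $L$ in place of $K$. Let $\gamma\in\partial F(w)$ and $\gamma'\in\partial F(w')$. The function $F-\langle\gamma',\cdot\rangle$ is minimal at $w'$. Compare this minimum with the upper bound (5) at $w$, taken in the direction $\gamma'-\gamma$ with the best step length. This gives

$$\|\gamma-\gamma'\|\le\eta+\sqrt{2L\big(F(w)-F(w')-\langle\gamma',w-w'\rangle\big)}.\tag{12}$$

We apply (12) three times. Taking for $w'$ the minimizer of $F$, with $\gamma'=0$, gives

$$\|\gamma_t\|^2\le2\eta^2+4L\delta.\tag{13}$$

Taking $w=w_t^b$ and $w'=w_{t+1}^b$, and using (4) and (9), gives

$$\sum\|\gamma_{t+1}-\gamma_t\|^2\le2T\eta^2+2L\delta.\tag{14}$$

Finally, bounding the bracket in (12) by (5) gives $\|\gamma-\gamma'\|\le2\eta+L\|w-w'\|$. Since $\nabla H_t(w_t^c)\in\partial F(w_t^c)$ and $\nabla H_t(w_t)=\nabla H_t(w_t^c)+w_t-w_t^c$, inequality (2) implies

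$$\|\nabla H_t(w_t)-\gamma_t\|\le2\eta+(L\lambda+1)\sqrt{2\delta}.\tag{15}$$

By (3) and convexity,
$$\delta/2\le H_t(w_t)-H_t(w_{t+1})\le\langle\nabla H_t(w_t),w_t-w_{t+1}\rangle.$$
Summing, and using (9) and (15), we obtain

$$\frac{T\delta}2\le\big(2\eta+(L\lambda+1)\sqrt{2\delta}\big)\sqrt{T\delta}+\sum\langle\gamma_t,w_t-w_{t+1}\rangle.\tag{16}$$

We treat the last sum on two scales, in the spirit of Young's (1936) estimate for Stieltjes integrals. Divide the indices into $\lceil T/P\rceil$ consecutive blocks of length at most $P$. On a block $i\le t<j$, summation by parts gives

$$\sum_{t=i}^{j-1}\langle\gamma_t,w_t-w_{t+1}\rangle=\langle\gamma_i,w_i-w_j\rangle+\sum_{t=i+1}^{j-1}\langle\gamma_t-\gamma_{t-1},w_t-w_j\rangle.$$

By (2), $\|w_t-w_j\|^2\le2(D_j-D_i)$ throughout the block. The quantities $2(D_j-D_i)$ add up over the blocks to at most $\delta$. Apply Cauchy–Schwarz to each of the two kinds of terms, using (13) and (14). After division by $\delta$, (16) becomes

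$$\frac T2\le\big(2\sqrt\xi+\sqrt2(L\lambda+1)\big)\sqrt T+\sqrt{2(\xi+2L)\lceil T/P\rceil}+\sqrt{2(T\xi+L)P}.\tag{17}$$

Choose $P=\lceil144(\xi+2L)/T\rceil$. If $P>T$, then $T^2<144(\xi+2L)$. Otherwise $\lceil T/P\rceil\le2T/P$, and the middle term of (17) is at most $T/6$. One of the other two terms is then at least $T/6$.

- If it is the first, then $T=\mathcal O(1+K^2\lambda^2+\xi)$.
- If it is the third, then $T^2=\mathcal O(T\xi+L+\xi^2+\xi L+L^2/T)$.

In all cases,

$$T=\mathcal O\big(1+K^{2/3}+K^2\lambda^2+\xi+\sqrt{K\xi}\big).\tag{18}$$

*Summation.* Use (11) if $\lambda\ge K^{-2/3}$. Otherwise use (18), in which case $K^2\lambda^2\le K^{2/3}$.

Divide the run into epochs, each ending as soon as its initial gap has halved. At most $\log_2(2F(0)/\varepsilon)$ epochs start with a gap above ε. Over these epochs, the values of $\xi$ sum to at most $2\eta^2/\varepsilon$, and their square roots sum to $\mathcal O(\eta/\sqrt\varepsilon)$. This proves (8). Only the worst-case bound used the form of the hinge loss. ∎

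### 3.1. Time Complexity and Choice of λ

An iteration costs $\mathcal O(mn+m\log m)$ besides the reduced problem (Franc & Sonnenburg, 2008). Theorem 1 has the following consequences.

**Large samples** Suppose the examples are drawn independently with $\|x\|\le Q$, and every projection of $yx$ onto a unit vector has density at most $\rho_0$. Necessarily $\rho_0\ge1/(2Q)$. Each slab in (6) then has probability at most $4\rho_0Qh$. For $\|w\|\ge1/(2Q)$ this follows from the density bound. For smaller $w$ the slab has probability zero unless $h\ge1/2$.

Slabs have VC dimension $\mathcal O(n)$. By the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005), with probability at least $1-1/m$ every slab has empirical frequency at most twice its probability plus $\mathcal O(n\log m/m)$. Hence we may take
$$K=8C\rho_0Q^3,\qquad\eta=\mathcal O(CQn\log m/m).$$
As $m$ grows, the terms in η vanish and $N=\mathcal O(\Phi(\lambda,K)\log\frac{2C}\varepsilon)$.

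**Arbitrary training sets** Any training set can be made regular by a small perturbation. Let $\varepsilon\le C$ and $\kappa=C^2Q^2/\varepsilon\ge1$. Put $\sigma=\varepsilon/C$ and $J=\lceil\kappa^{1/4}\rceil$.

**Corollary 1** *Replace each $x_i$ by the $J$ copies $x_i/(1+j\sigma/J)$, $j=1,\dots,J$, and run Algorithm 1 with $\lambda=(8\kappa)^{-1/2}$. It stops after $\mathcal O\big(\frac{CQ}{\sqrt\varepsilon}\log\frac{2C}\varepsilon\big)$ iterations, and $w_N^b$ is $3\varepsilon$-optimal for the original problem.*

**Proof** Fix $u=y_i\langle w,x_i\rangle$ and $h\le1/2$. If $|1-u/a|\le h$ for some $a\in[1,2]$, then $0<u\le3$ and $a\in[u/(1+h),u/(1-h)]$. This interval has length at most $8h$. So (6) holds with $\rho=8/\sigma$ and $p=1/J$, the case $h>1/2$ being trivial. By (7), $K=8\kappa$ and $\eta^2/\varepsilon\le\sqrt\kappa$. Theorem 1 gives the iteration count.

The new objective $\tilde F$ satisfies $F/(1+\sigma)\le\tilde F\le F+\varepsilon$. Since $\tilde F(w_N^b)\le C$, we get $F(w_N^b)\le\tilde F(w_N^b)+\varepsilon\le\min F+3\varepsilon$. ∎

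The copies share their dot products and their direction in the cut, so an iteration costs $\mathcal O(mn+mJ\log(mJ))$. OCAS therefore reaches the iteration count of Nesterov's smoothing up to a logarithm.

**Unknown condition number** The best λ need not be known if we vary it within epochs, in the manner of Lan (2015).

**Corollary 2** *If step $j=0,1,\dots$ of each epoch uses $\lambda=\min\{1,4/(j+1)\}$, then every $(K,\eta)$-regular SVM has $N=\mathcal O\big((1+\sqrt K)\log\frac{2C}\varepsilon+\eta^2/\varepsilon\big)$.*

**Proof** Inequality (10) remains valid when λ varies. If $T\ge8$, the steps $\lfloor T/2\rfloor\le j<T$ have $4/T\le\lambda\le8/T$. Summing (10) over them gives $T/8\le4K/T+\sqrt{T\xi}$. Thus $T=\mathcal O(1+\sqrt K+\xi)$, and we sum over epochs as before. ∎

## 4. Lower Bounds

We now show that the dependence on λ and $K$ in Theorem 1 is exact for general convex risks.

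**Theorem 2** *For every $K>0$ and $\lambda\in(0,1]$ there is a convex risk $R\ge0$ with a $K$-Lipschitz gradient and $R(0)=1$ on which Algorithm 1, with $C=1$ and $\varepsilon=1/2$, has $N=\Omega(\Phi(\lambda,K))$.*

Such a problem is $(K,0)$-regular, so Theorem 1 gives $N=\mathcal O(\Phi(\lambda,K))$. For the proof we prescribe the iterates and the cuts, and then find a risk that produces them.

### 4.1. Setup

We use the interpolation theorem of Taylor et al. (2017), in the following form. Attach an affine function to each of finitely many points. Suppose that for each point $z$, its function $\ell$, and every attached function $\ell'$,

$$\ell(z)-\ell'(z)\ge\frac{\|\nabla\ell-\nabla\ell'\|^2}{2K}.\tag{19}$$

Then there is a convex function with a $K$-Lipschitz gradient whose tangent at each point is the attached function. We call the left side of (19) a *clearance*.

Let $e_0,\dots,e_n$ be an orthonormal basis. Put $\beta=\beta_0/\sqrt n$, where $\beta_0\le1/16$ is a small absolute constant. Each construction specifies vectors $d_1,\dots,d_T$ and $v_1=0,v_2,\dots,v_{T+1}$, all orthogonal to $e_0$. The coordinates of $v_t$ lie in $[0,33/32]$, and those of $d_t$ have positive sum. Set

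$$w_t=\tfrac14e_0+\beta v_t,\qquad w_1^b=\tfrac18e_0,\qquad\ell_0(w)=1-4\langle e_0,w\rangle,$$

$$\ell_t(w)=\langle A_td_t+B_te_0,\;w_{t+1}-w\rangle\qquad(1\le t\le T).$$

The construction also specifies the points $w_t^b$ and the values $\nu_t=\ell_t(w_t)$ and $\varphi_t=\ell_t(w_t^b)$. These determine

$$A_t=\frac{\nu_t}{\beta\langle d_t,v_{t+1}-v_t\rangle},\qquad B_t=\frac{\varphi_t-A_t\langle d_t,w_{t+1}-w_t^b\rangle}{\frac14-\langle e_0,w_t^b\rangle}.\tag{20}$$

Attach $\ell_0$ to the origin and $\ell_t$ to $w_t^c$. Attach the zero function to $w^\circ=8e_0+M(e_1+\dots+e_n)$, with $M$ so large that all $\ell_t(w^\circ)\le-1$. This last point makes the interpolating risk nonnegative.

The point $w_1$ minimizes $F_1$. For $t\ge1$, the point $w_{t+1}$ minimizes $F_{t+1}$ under the following condition.

**(R)** We have $\ell_s(w_{t+1})\le0$ for $1\le s\le t$. Moreover $\beta v_{t+1}=\sum_s\mu_sA_sd_s$, where the sum is over those $s$ for which equality holds, $\mu_s\ge0$, and $\sum_s\mu_s(1+|B_s|)\le1/4$.

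Indeed, $\ell_0$ and the zero cut are also active. Give $\ell_0$ the multiplier $(1/4-\sum_s\mu_sB_s)/4\in[0,1/8]$, and give the zero cut the remaining weight. This verifies the optimality conditions.

It follows that $D_t=\frac12\|w_t\|^2\le1/32+\beta_0^2$. Both constructions will have $R(w_t^b)\ge21/32$, so $\delta_t>1/2$. Thus $N>T$ follows by induction once (R), (19) and the line-search have been checked.

### 4.2. Large λ

Take $n=T$ and $v_t=e_1+\dots+e_{t-1}$. Let $d_1=e_1$ and $d_t=e_t-\frac12e_{t-1}$ for $t\ge2$. Prescribe
$$w_t^b=\tfrac18e_0,\qquad\nu_t=2,\qquad\varphi_t=\tfrac34-\tfrac\lambda8.$$
Then $A_t=2/\beta$ and $|B_t|\le11$. For $s,t\ge1$, the value $\ell_s(w_t)$ is $0$ if $s<t$, is $2$ if $s=t$, and is $1$ if $s>t$. Since $v_{t+1}=\sum_{s\le t}(2-2^{s-t})d_s$, the multipliers satisfy $\mu_s\le\beta^2$. So (R) holds.

Attach to $w_1^b$ the function $\ell_*(w)=\frac34-\langle w_1^b,w-w_1^b\rangle$. This makes $w_1^b$ the global minimizer of $F$. The first line-search finds it, and all later ones stay there.

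The clearances are as follows.

- At $w_t^c$ they are at least λ, by the values above and $\ell_*(w_t)=47/64$.
- At $w_1^b$ they are at least $\lambda/8$.
- At the origin they are at least $15/64$, because $\ell_*(0)=49/64$ and $\ell_s(0)=2\varphi_s-\ell_s(w_1)\le1/2$ for $s\ge1$.
- At $w^\circ$ they are at least $15/64$, because $\ell_*(w^\circ)=-15/64$.

All gradients have squared norm $\mathcal O(T)$. Hence (19) holds if $T\le c\lambda K$ for a small absolute $c$. Since $N\ge1$ for any risk with $R(0)=1$, we obtain $N=\Omega(1+\lambda K)$.

### 4.3. Small λ

The second construction is given in Appendix A.

**Lemma 1** *There are absolute constants $P_0$ and $c_0>0$ with the following property. If integers $P_0\le P\le n$ satisfy $n^2P\le c_0K$ and $nP\le c_0/\lambda$, then some risk as in Theorem 2 has $N>nP$.*

**Proof of Theorem 2** Put $G=\min\{1/\lambda,K^{2/3}\}$. Suppose first that $G^2/K$ is below an absolute constant. If $G=1/\lambda$, then $G=\mathcal O(\lambda K)$. If $G=K^{2/3}$, then $G=\mathcal O(1)$. In both cases Section 4.2 suffices.

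Otherwise take $n=\lceil K/G\rceil$ and $P=\lfloor c'G^2/K\rfloor$, with $c'=\min\{1,c_0/4\}$. We may assume $P\ge P_0$ and $K\ge1$, so $n\le2K/G$. Since $G^3\le K^2$, we have $P\le n$. The other two conditions of Lemma 1 follow from the choice of $c'$. This gives a risk with $N=\Omega(G)$. The harder of the two risks proves the theorem. ∎

## 5. Conclusions

The line-search and the placement of the cuts each give OCAS a provable advantage over CPA. On smooth risks, halving the gap takes $\Theta(1+\lambda K+\min\{1/\lambda,K^{2/3}\})$ iterations in the worst case. The upper bound carries over to SVMs, with an extra term that measures how many examples can lie near one hyperplane.

The results have three limits. For training sets concentrated near a hyperplane, Theorem 1 retains the order $1/\varepsilon$ unless the data are perturbed as in Corollary 1. The risks in Theorem 2 are general smooth convex functions, so a better bound for the hinge loss is not excluded. Finally, Theorem 2 concerns one halving of the gap and does not establish the logarithmic factor in (8).

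## A. A Slow Run for Small λ

We prove Lemma 1. The cuts will be steep, and their direction will turn slowly from one coordinate to the next.

**Two curves** We define curves $v$ and $d$. On an initial piece, $v$ moves linearly from $0$ to $e_1$ while $d=e_1$. Then come cycles $j=1,\dots,n-1$. In cycle $j$ we have $v=e_1+\dots+e_{j-1}+\hat v$, where $\hat v$ and $d$ lie in the plane with basis $(e_j,e_{j+1})$. They move simultaneously and linearly along three pieces:

$$\hat v:\ (1,0)\to(\tfrac{33}{32},\tfrac14)\to(1,\tfrac12)\to(1,1),\qquad d:\ (1,0)\to(\tfrac{33}{32},\tfrac14)\to(1,\tfrac12)\to(0,1).$$

With each piece parametrized by $[0,1]$, we have $\langle d,v'\rangle\ge31/1024$. Reparametrize by $\tau$ so that $\langle d,v'\rangle=1$. Both curves remain Lipschitz with an absolute constant. The initial piece now has length $1$, and each cycle has length $\frac18+\frac38=\frac12$.

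Put $S(\tau,\tau')=\langle d(\tau),v(\tau')-v(\tau)\rangle$. Then

$$S(\tau,\tau')=\tau'-\tau+\mathcal O((\tau'-\tau)^2),\qquad S(\tau,\tau')=\mathcal O(1).\tag{21}$$

We claim that

$$S(\tau,\tau')\ge0\ \text{ for }\tau'\ge\tau,\qquad S(\tau,\tau')<0\ \text{ for }\tau'<\tau.\tag{22}$$

This is clear when $\tau$ is in the initial piece. Let $\tau$ be in cycle $j$. After that cycle, the coordinates $(j,j+1)$ of $v$ are at least $(1,1)$. Before it, they are $(a,0)$ with $a<1$. Since $d\ge0$ and $S$ is affine in $v(\tau')$, it suffices to check the corners of cycle $j$.

All cases follow from $\langle d,v'\rangle>0$ and coordinatewise comparison, once two are checked directly.

- If $\tau$ is at fraction $r$ of the first piece, the later corner $(1,\frac12)$ gives $S=-\frac r{32}(1+\frac r{32})+\frac r4(\frac12-\frac r4)\ge0$.
- If $\tau$ is in the third piece, the earlier corner $(\frac{33}{32},\frac14)$ gives $S\le\frac1{32}-\frac18<0$.

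This proves (22). From the second cycle on, the pattern repeats, and $S$ does not depend on $\tau'$ for $\tau'\le\tau-1$. By compactness, for each fixed $a>0$ the values of $S$ with $\tau'\le\tau-a$ are bounded above by a negative constant independent of $n$.

**The run** Let $h=1/(2P)$, $T=P(n+1)$ and $\alpha=1/(4T)$. In the setup of Section 4.1 take

$$d_t=d(th),\qquad v_{t+1}=v(th),\qquad w_t^b=(1-\alpha)w_{t-1}^b+\alpha w_t\quad(t\ge2),$$

$$\varphi_t=\tfrac34(1-\alpha/2)^{t-1},\qquad\nu_t=\varphi_t-\langle w_t^b,w_t-w_t^b\rangle.$$

Attach $\ell_t$ to $w_t^b$ as well as to $w_t^c$. The definition of $\nu_t$ says that $\langle w_t^b+\nabla\ell_t,w_t-w_t^b\rangle=0$. Thus $w_t^b$ is the result of the line-search.

We have $(1-\alpha)^T\ge3/4$ and $\varphi_t\ge21/32$. Also $|\nu_t-\varphi_t|\le1/64+4\beta_0^2\le1/32$, so $\nu_t\in[5/8,25/32]$.

**Gradients** By (20) and (21), $A_t=\nu_t(1+\mathcal O(h))/(\beta h)$. The value $\nu_t$ changes by $\mathcal O(h)$ per step. Hence $A_td_t$ has norm $\mathcal O(P/\beta)$ and changes by $\mathcal O(1/\beta)$ per step.

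Coordinates $1,\dots,n$ of $w_t$ and $w_t^b$ lie in $[0,2\beta]$, and $d_t$ has at most two nonzero coordinates. So $\langle d_t,w_{t+1}-w_t^b\rangle$ is $\mathcal O(\beta)$ and changes by $\mathcal O(\beta h)$ per step. The denominator of $B_t$ is $(1-\alpha)^{t-1}/8$. Therefore $B_t=\mathcal O(P)$, and it changes by $\mathcal O(1)$ per step. These constants do not depend on $\beta_0$. With $k=\min\{|t-s|,P\}$, for $s,t\ge1$ we get

$$\|\nabla\ell_t\|=\mathcal O(P/\beta),\qquad\|\nabla\ell_t-\nabla\ell_s\|=\mathcal O(k/\beta).\tag{23}$$

**Values** We have $\ell_s(w_u)=-A_s\beta\,S(sh,(u-1)h)$. For $P_0$ large enough, $A_s\beta h\in[1/2,1]$. We claim that, for an absolute $c>0$ and all $i\ge0$ for which the indices are in range,

$$\ell_s(w_{s+1+i})\le0,\qquad\ell_s(w_{s+1+i})\le-ci\ \text{ if }i\le cP,\tag{24}$$

$$\nu_s+c\min\{i,P\}\le\ell_s(w_{s-i})\le\mathcal O(\min\{i+1,P\}).\tag{25}$$

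By (21), there is an absolute $a>0$ such that $S(\tau,\tau')/(\tau'-\tau)\in[0.9,1.1]$ for $0<|\tau'-\tau|\le a$. Together with (21) and (22), this gives (24) and the upper bound in (25).

The lower bound in (25) is an equality for $i=0$. If $i\ge1$ and $(i+1)h\le a$, then $\ell_s(w_{s-i})\ge\frac9{11}(i+1)\nu_s\ge(1+0.6i)\nu_s$. For larger $i$, the compactness bound gives $\ell_s(w_{s-i})=\Omega(P)$, which suffices when $P_0$ is large. We also take $P_0\ge1/c$.

**The reduced problem** The inequalities in (R) follow from (24). The grid contains all ends of cycles. Thus at $sh=(j+1)/2$ there is a cut with $d_s=e_j$. It is active at a later $w_u$ whenever coordinate $j$ of $v_u$ equals $1$.

On the initial piece, $v$ is a multiple of $d$ with coefficient in $[0,1]$. In cycle $j$,
$$v=e_1+\dots+e_{j-1}+d+re_j,\qquad r\in[0,1].$$
Here $r>0$ only on the third piece, where coordinate $j$ equals $1$. So $v_{t+1}$ is a combination of at most $n$ active directions, with coefficients in $[0,1]$. The multipliers are $\mu_s\le\beta/A_s=\mathcal O(\beta^2/P)$. Hence $\sum_s\mu_s(1+|B_s|)=\mathcal O(\beta_0^2)$. We now fix $\beta_0$ small enough for (R).

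**Clearances** Let $s,t\ge1$. For $s<t$, the recursion for $w_t^b$ gives

$$\varphi_t-\ell_s(w_t^b)=\varphi_s\big[(1-\tfrac\alpha2)^{t-s}-(1-\alpha)^{t-s}\big]-\alpha\sum_{u=s+1}^t(1-\alpha)^{t-u}\ell_s(w_u).$$

The first term is $\Omega(\alpha(t-s))$. With (24), the total is $\Omega(\alpha k^2)$.

For $s>t$, running the recursion backwards gives

$$\varphi_t-\ell_s(w_t^b)=\varphi_t-\varphi_s+\alpha\sum_{u=t+1}^s(1-\alpha)^{t-u}\big(\ell_s(w_u)-\varphi_s\big).$$

Here $\varphi_t-\varphi_s\ge0.3\alpha(s-t)$, and the factors $(1-\alpha)^{t-u}$ lie in $[1,4/3]$. By (25), each bracket is at least $-1/32+c\min\{s-u,P\}$. The total is again $\Omega(\alpha k^2)$.

At $w_t^c$, the clearance is $1-\lambda$ times that at $w_t^b$, plus $\lambda(\nu_t-\ell_s(w_t))$. The added term is at least $-\mathcal O(\lambda k)$ by (24) and (25). The assumption $nP\le c_0/\lambda$ gives $\lambda\le8c_0\alpha$. So for small $c_0$ this clearance is also $\Omega(\alpha k^2)$. By (23), condition (19) holds for all these pairs once $K$ exceeds an absolute multiple of $nT$.

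The remaining pairs involve $\ell_0$ or the zero function.

- At $w_t^b$ and $w_t^c$ their clearances are at least $1/8$, since $\ell_t\ge5/8$ and $\ell_0\le1/2$ there.
- At the origin they are at least $1/8$, since $\ell_s(0)=2\ell_s(w_1^b)-\ell_s(w_1)\le2\varphi_1-\nu_s\le7/8$.
- At $w^\circ$ they are at least $1$.

For these pairs the squared gradient differences are $\mathcal O(nP^2)=\mathcal O(nT)$, because $P\le n$. Since $nT\le2n^2P\le2c_0K$, condition (19) holds everywhere when $c_0$ is small. Section 4.1 now gives $N>T>nP$. ∎
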